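# Focused Web Crawling Is Tractable Only under Geometric Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning crawlers are trained on a geometrically discounted reward but judged by their *harvest rate*, the fraction of relevant pages among a fixed number of fetches. We show that this distinction decides whether near-optimal crawling is computationally feasible. We consider a known stochastic web in which each page has at most two outlinks and different links lead to independent subtrees. Under geometric discounting, it is classical that scoring every URL once is optimal. We prove a converse for every other non-increasing, integrable weighting of the crawl, including the harvest rate. First, the optimal value is NP-hard to approximate within an additive constant. Second, with no complexity assumption, some webs force every near-optimal crawler to re-score stored URLs at a constant fraction of its steps. Both results follow from one reduction, which turns any departure from geometric discounting into a reward for coordinating two independent parts of the frontier.

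## 1. Introduction

A focused crawler [5] starts from a seed page and repeatedly fetches a URL from its *frontier*, the set of links that it has discovered but not yet followed. It aims to collect as many pages on a given topic as its budget allows. Since irrelevant pages may lead to relevant ones, this is a planning problem, and it is often approached with Reinforcement Learning (RL).

Han et al. [11] described two ways of maintaining the frontier of an RL crawler. The *synchronous* method re-scores the stored URLs at every step, which is expensive. The *asynchronous* method scores a URL only when it is discovered. Kontogiannis et al. [13] formulated crawling as a Markov Decision Process (MDP) whose state is the whole crawled subgraph. Their TRES crawler imitates the synchronous method by evaluating a few representative URLs.

Their analysis compares TRES with greedy selection under a given estimate of the Q-function. It leaves open two questions that motivate the design. Can a near-optimal strategy for the crawling MDP be found efficiently at all? And is repeated re-scoring necessary, or does it only compensate for an imperfectly learned model?

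In this paper, we answer both questions in a setting that favors the crawler. The model is known, links never merge, and the features of a URL determine the distribution of everything behind it. Our main contributions are the following:

- We prove that the optimal harvest rate is **NP-hard to approximate within an additive constant** (Theorem 1).
- We prove that near-optimal crawls of length $T$ can require **$\Omega(T)$ re-scoring steps**, even if new URLs are scored using the entire history and unlimited computation (Theorem 2). This order is optimal.
- We prove both statements for **every non-geometric weighting** of the crawl. With the classical index theorem, this gives a complete dichotomy (Corollary 1).

Section 2 defines the problem and derives the theorems from one reduction. Section 3 presents the three parts of that reduction, which are proved in Appendix A. Section 4 discusses related work, and Section 5 concludes.

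## 2. Problem and Method Overview

### 2.1 Problem Definition

We use the states, actions and binary rewards of [13], with a branching process as the distribution of the unseen pages.

**Definition 1 (Web).** A *web* consists of a finite set of *types*, one of which is the seed type. Each type has a relevance probability and a distribution over lists of at most two types.

Initially the frontier holds one URL of the seed type. At step $t=1,2,\dots$ the crawler removes a URL from the frontier and fetches it. This produces a reward $r_t\in\{0,1\}$ and a list of new frontier URLs. Both are drawn independently according to the type of the fetched URL. If the frontier is empty, then $r_t=0$. The crawler knows the web, sees all types, and may randomize.

**Definition 2 (Profile and Value).** A *profile* is a non-increasing, right-continuous function $w:[0,\infty)\to[0,1]$ with $0<\int w<\infty$. At scale $T\in\mathbb N$, the value of a crawler $\pi$ is
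$$J(\pi)=\sum_{t\ge1}\mathbb E[r_t]\int_{(t-1)/T}^{t/T}w(s)\,ds,\qquad J^*=\sup_\pi J(\pi).$$
The profile is *geometric* if $w(s)=Ae^{-\theta s}$ for some $A,\theta>0$.

A geometric profile gives the usual RL objective with discount factor $\gamma=e^{-\theta/T}$. The profile $\mathbf 1_{[0,1)}$ gives the harvest rate with budget $T$. Other non-geometric examples are the area under the harvest curve, $(1-s)^+$, discounting cut off at the budget, and mixtures of two different discount factors.

The profile is fixed throughout. The input consists of the web, listed explicitly with rational probabilities, and $T$ in unary.

**Definition 3 (Re-scoring).** A crawler keeps its frontier in a totally ordered queue. In each step it may reorder the queue. It then fetches the first URL and inserts the new URLs at any positions. All these choices may depend on the entire history. A *re-scoring step* is a step in which the relative order of previously stored URLs changes.

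Every crawler can be run in this form. The asynchronous method, with greedy selection and fixed tie-breaking, makes no re-scoring steps.

### 2.2 Main Results

The geometric case is classical [17, 3]. Appendix A includes a short proof that accounts for numerical precision.

**Proposition 1.** *If $w$ is geometric, some fixed priority order on the types is optimal. For each fixed $\varepsilon>0$, one can compute in polynomial time both $J^*$ to within $\varepsilon$ and an order of value at least $J^*-\varepsilon$.*

Our two theorems show that both conclusions fail for every other profile.

**Theorem 1 (Hardness of Near-Optimal Crawling).** *For every non-geometric profile there is $c>0$ such that computing $J^*$ within additive error $c$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized crawler that uses polynomial time per step attains $J^*-c$ on all inputs.*

**Theorem 2 (Necessity of Re-scoring).** *For every non-geometric profile there is $c>0$ with the following property. For infinitely many $T$, there is a web on which every crawler that makes at most $cT$ re-scoring steps in expectation has value at most $J^*-c$.*

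**Corollary 1.** *For a profile $w$, the following are equivalent:*

1. *$w$ is geometric.*
2. *At every scale, every web has an optimal crawler that never re-scores.*
3. *Uniformly over webs, $o(T)$ re-scoring steps suffice to attain $J^*-o(1)$.*

*If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to the existence of a polynomial-time additive approximation scheme for $J^*$.*

For the harvest rate, the loss in both theorems is a constant fraction of the whole budget. It therefore persists if the crawler is granted $cT/2$ extra fetches. In particular, it does not come from the exact position of the deadline.

### 2.3 Modeling Matching as Focused Crawling

Both proofs pass through an auxiliary problem in which coordination is the explicit goal.

**Definition 4 (Matching Problem).** A *matching problem* $\mathcal M$ is a web in which some types without outlinks are designated as *exits*. Every exit has a *side*, A or B, and a *label*. A *match* occurs once two exits with opposite sides and equal labels have been fetched.

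A larger web *contains* $\mathcal M$ if it generates a single copy of $\mathcal M$, whose exits may be given outlinks. For a crawler of such a web, let $X$ be the number of pages of $\mathcal M$ fetched up to and including the first match. If no match occurs, then $X=\infty$. We call a crawler of $\mathcal M$ itself a *search*.

The next proposition says that every non-geometric objective can measure the cost of finding a match, to any fixed precision.

**Proposition 2.** *Let $w$ be non-geometric and let $\varepsilon\in(0,1)$ be rational. There are constants $V_0$ and $\kappa>0$, and positive integers $T_0,P_0$, with the following property. Let $\mathcal M$ have labels in $\{0,1\}^n$, where $n\ge2$, and let $P\ge P_0(\log_2 n)^2$ be an integer. Then there is a web containing $\mathcal M$ such that, at scale $T=T_0P$:*

*(a) if a search of $\mathcal M$ always has $X\le(1-\varepsilon)P$, then*
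$$J^*\ge V_0-\kappa\left(\frac{\mathbb E X}{P}+2\varepsilon\right);$$

*(b) every crawler satisfies*
$$J\le V_0-\kappa\left(\frac{\mathbb E\min(X,P)}{P}-2\varepsilon\right).$$

*The web can be constructed in time polynomial in $2^n$, $P$ and the size of $\mathcal M$.*

The essential point is that $\kappa$ depends on neither $\mathcal M$ nor the number of labels.

### 2.4 Hardness of Near-Optimal Crawling

*Proof of Theorem 1.* We use the following result [1]. There is $\delta>0$ such that, given a 3-regular graph $G$ with $\mu$ edges and an integer $k$, it is NP-hard to distinguish $\mathrm{vc}(G)\le k$ from $\mathrm{vc}(G)\ge k+\delta\mu$. Here $\mathrm{vc}(G)$ is the minimum size of a vertex cover. We may assume that $\delta\le1/6$ is rational and that $\mu$ is large. Set
$$q=\left\lceil\sqrt{\mu/\delta}\right\rceil,\quad \lambda=\mu/q^2\in[\delta/2,\delta],\quad D=\mu,\quad Y=Dq^2,\quad P=2Y.$$
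Note that $\lambda Y=D\mu$.

**Construction.** The seed of $\mathcal M$ leads through a binary tree to one path of $D$ pages for each vertex, and to one *toll path* of $Y$ pages. The toll path ends in two matching exits with a special label.

The path of a vertex ends in a binary tree leading to three *tickets*, one for each incident edge. With probability $1/q$, a ticket is *lucky* and links to an exit labeled by its edge. Otherwise it has no outlinks. The two tickets of an edge are assigned opposite sides. There are $O(\mu)$ pages outside the paths.

**A small cover gives a cheap search.** Suppose $\mathrm{vc}(G)\le k$. Fetch the initial tree, the paths of a minimum cover, and everything below those paths. For each lucky ticket found there, do the same for the other endpoint of its edge. If there is still no match, take the toll path.

The second stage costs $O(D\mu/q)$ fetches in expectation. The toll is paid only if no edge has two lucky tickets. This has probability $(1-q^{-2})^\mu\le1-\lambda+\lambda^2/2$. Hence, for large $\mu$,
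$$\mathbb EX\le Dk+Y(1-\lambda+\lambda^2/2)+o(D\mu)\le x_0:=Y-D(\mu-k)+\tfrac23\delta D\mu .$$
Moreover, $X\le Y+D\mu\le3P/4$ always holds.

**Without a small cover, every crawler pays more.** Consider the first $\min(X,P)$ fetches in $\mathcal M$, or all of them if there are fewer. Let $S$ be the set of vertices whose paths are completed during these fetches. Let $\mathcal E$ be the event that these fetches contain a match on an edge label. Then
$$\min(X,P)\ge D|S|+Y(1-\mathbf 1_{\mathcal E}).$$
If $X\le P$, this follows by counting pages. If $X>P$, it follows from $D|S|\le Y$.

Sample all ticket outcomes in advance. Whether an edge has an endpoint in $S$ is decided before either of its tickets is fetched, so this event is independent of both outcomes. Let $\mathrm{cov}(S)$ be the number of edges with an endpoint in $S$. A union bound gives $\mathbb P(\mathcal E)\le q^{-2}\,\mathbb E\,\mathrm{cov}(S)$. Since $\mathrm{vc}(G)\le|S|+\mu-\mathrm{cov}(S)$,
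$$\mathbb E\min(X,P)\ge Y-D\,\mathbb E[\mathrm{cov}(S)-|S|]\ge Y-D(\mu-\mathrm{vc}(G)).$$
If $\mathrm{vc}(G)\ge k+\delta\mu$, this is at least $x_0+\delta D\mu/3\ge x_0+\delta^2P/12$.

**The gap.** Apply Proposition 2 with $\varepsilon=\delta^2/84$. The labels have $O(\log\mu)$ bits, so the reduction takes polynomial time. Put $c=\kappa\varepsilon$ and $V=V_0-\kappa(x_0/P+2\varepsilon)$. In the first case $J^*\ge V$, and in the second $J^*\le V-3c$.

An estimate with error $c$ separates the cases, using fixed rational approximations of $V_0$ and $\kappa$. Finally, the value of a polynomial-time crawler can be estimated within $c/4$, with high probability, by repeatedly simulating $O(T)$ steps. A crawler that always attains $J^*-c$ would therefore separate the cases in BPP. ∎

### 2.5 Necessity of Re-scoring

*Proof of Theorem 2.* Fix a large integer $r$. We build two trees, each of which must follow the coin tosses of the other.

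**Construction.** Apart from two initial pages, the pages of $\mathcal M$ carry binary strings. The seed links to the empty string, which is on side A, and to an auxiliary page. The auxiliary page links to the strings $0$ and $1$, which are on side B. Descendants inherit their side.

Fetching a string $z$ with $|z|<r$ tosses a fair coin $x$. If $|z|\le r-2$, the page links to $zx0$ and $zx1$. If $|z|=r-1$, it links to $zx$. Strings of length $r$ are exits and serve as their own labels.

Let $p_1$ be the empty string, and let $p_{i+1}=p_ix_i$, where $x_i$ is the coin of page $p_i$. In an exit label, the odd bits are coins on side A and the even bits are coins on side B. By induction on the bits, the only possible matching label is $x_1\cdots x_r$. A match therefore requires fetching all of $p_1,\dots,p_r$. Fetching them in this order gives $X=r+4$.

**Timely and bad indices.** Consider any crawler of a web containing $\mathcal M$, and let $R$ be its number of re-scoring steps. Call $i\in\{2,\dots,r-1\}$ *timely* if $p_i$ is fetched after $p_{i-1}$. Since $p_{i-1}$ is the parent of $p_{i+1}$, a match forces one of any two consecutive indices to be timely. Thus a match requires at least $\lfloor(r-2)/2\rfloor$ timely indices.

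When a timely $p_i$ is fetched, all of $p_1,\dots,p_{i-1}$ have been fetched. The history therefore identifies the page as a timely $p_i$ before its coin is tossed. The two children of $p_{i-1}$, namely $p_i0$ and $p_i1$, have already been discovered.

If either child has been fetched, call the one fetched first the *favorite*. Otherwise, the favorite is the one currently ahead in the queue. Call $i$ *bad* if the favorite is not $p_{i+1}$.

Given the past, each timely index is bad with probability $1/2$. Extend the sequence of these indicators by independent fair coins if it ends early. With probability $1-o(1)$, uniformly over crawlers, its first $\lfloor(r-2)/2\rfloor$ terms contain at least $r/5$ ones.

**Each bad index costs a fetch or a re-scoring step.** Suppose that a match occurs and that $i$ is bad. If the favorite is fetched before $p_{i+1}$, it is an extra page counted in $X$. Different indices give different extra pages.

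Otherwise, $p_{i+1}$ overtakes the favorite in the queue. This needs a re-scoring step after the fetch of $p_i$ and no later than the fetch of $p_{i+1}$. These intervals are disjoint: if $i<i'$ are timely, then $p_{i+1}$ is fetched no later than $p_{i'}$.

It follows that $X+R\ge6r/5$ with probability $1-o(1)$. This inequality is trivial when no match occurs. Take $P=2r$. If $\mathbb ER\le r/10$, then
$$\mathbb E\min(X,P)/P\ge0.55-o(1),$$
while the search above has $X/P=0.5+o(1)$. Proposition 2 with $\varepsilon=1/200$ gives $J^*-J\ge\kappa/50$ for large $r$. Since $T=2T_0r$, we may take $c=\min\{\kappa/50,\,1/(20T_0)\}$. ∎

These webs have exponentially many types, because a type records a web path. Also, the theorem counts re-scoring steps and does not bound the number of URLs evaluated within each one.

## 3. Further Mathematical Analysis

Different subtrees interact only through the clock. At a fixed additive precision, the clock can distinguish only a bounded number of outcomes. We therefore first reduce the number of labels to a constant, and then make the clock compare two labels.

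### 3.1 Compressing the Labels

We adapt the alternating polynomial hashing used for message authentication by Gemmell and Naor [8] and by Naor, Segev and Smith [15]. Chance picks a hash key in one tree, the crawler copies it in the other, and the trees then exchange roles. The additional difficulty is that a crawler can return to any choice and try again. We limit such retries with delays that shrink geometrically as the hash fields grow.

**Lemma 1.** *For every rational $\varepsilon\in(0,1)$ there is $m$ with the following property. Given $\mathcal M$ with labels in $\{0,1\}^n$, $n\ge2$, and a positive integer $P$, one can attach trees to its exits to obtain a matching problem $\mathcal M'$ with $m$ labels. Its cost $X'$ satisfies:*

*(a) from any match of $\mathcal M$, a match of $\mathcal M'$ can always be reached in $\varepsilon P/2+O_\varepsilon(\log^2n)$ further fetches;*

*(b) every crawler of a web containing $\mathcal M'$ has $\mathbb E\min(X',P)\ge\mathbb E\min(X,P)-\varepsilon P$.*

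*The construction takes time polynomial in $2^n$, $P$ and the size of $\mathcal M$.*

### 3.2 Comparing Labels through the Clock

A *job* $j$ has a length $\ell_j>0$ and a *prize* $f_j:[0,\infty)\to[0,\infty)$, which is bounded, non-increasing and integrable. Completing it at time $s$ pays
$$\varphi_j(s)=\int_0^\infty f_j(u)\,w(s+u)\,du.$$

We use jobs $A_1,\dots,A_m$, $B_1,\dots,B_m$ and $C_0,\dots,C_m$. A *schedule from $s_0$* is a finite or infinite sequence $j_1,j_2,\dots$ of these jobs, with completion times $\tau_i\ge s_0+\ell_{j_1}+\dots+\ell_{j_i}$. Repetitions are allowed, but every $C$-job must come after some $B$-job. The payoff of the schedule is $\sum_i\varphi_{j_i}(\tau_i)$.

**Lemma 2.** *Let $w$ be non-geometric, $\varepsilon\in(0,1)$ and $m\ge1$. There are times $0<s_0<\bar s$ with $w(\bar s)\ge(1-\varepsilon)w(s_0)>0$, numbers $v,g>0$, and jobs as above such that:*

*(a) for every $a$, some schedule from $s_0$ consisting of $A_a$, then $B_a$, then $C$-jobs, all completed as early as allowed, has payoff $v$;*

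*(b) every schedule from $s_0$ has payoff at most $v$, and its payoff is at most $v-g$ unless it begins with $A_a,B_a$ for some $a$ and has $\tau_2\le\bar s$.*

The length of $A_a$ writes its label into the clock. The prize of $B_a$ is shaped like the part of $w$ that should then remain. For the harvest rate, it is a run of good pages that exactly fills the remaining budget. The Cauchy–Schwarz inequality penalizes every other shape. This is the only place where we use that $w$ is non-geometric.

### 3.3 From Jobs to Pages

The last step implements each job as a path that leads, with small probability, to a run of unusually relevant pages.

**Lemma 3.** *Let $w$ be non-geometric, $\varepsilon\in(0,1)$ and $m\ge1$. There are constants $V_0$, $\kappa>0$, $T_0\in\mathbb N$ and $P_1$ with the following property. For every matching problem with $m$ labels and every integer $P\ge P_1$, one can construct a web containing it, in time polynomial in its size and $P$, such that at scale $T=T_0P$:*

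*(a) if a search always has $X\le P$, then $J^*\ge V_0-\kappa(\mathbb EX/P+\varepsilon)$;*

*(b) every crawler has $J\le V_0-\kappa(\mathbb E\min(X,P)/P-\varepsilon)$.*

*Proof of Proposition 2.* Apply Lemma 1 to $\mathcal M$, and then apply Lemma 3 to $\mathcal M'$. Choose $P_0\ge P_1$ large enough that the overhead in Lemma 1(a) is at most $\varepsilon P$. The two errors add up in each of (a) and (b). ∎

## 4. Related Work

Earlier work falls into three groups: focused crawling, index policies, and approximation under a budget.

Focused crawling was introduced by Chakrabarti et al. [5]. Gouriten et al. [9] showed that finding an exactly optimal crawl of a known graph is NP-hard. Our hard instances are random trees with independent subtrees, and the same instances are easy under geometric discounting. The questions about frontier maintenance come from [11, 13]. Theorem 2 gives a reason to revisit stored URLs, as TRES does, that remains after learning is complete.

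Our webs are the branching bandits of Weiss [17], and Proposition 1 follows the conservation-law approach of Bertsimas and Niño-Mora [3]. Choo et al. [6] applied the index theorem to discounted frontier exploration on forests and observed that it also performs well under a budget. The closest precedent for our dichotomy is due to Berry and Fristedt [2, Chapter 6]. They showed that, among regular discount sequences, an exactly optimal index rule requires geometric discounting. That result does not exclude efficient algorithms of other kinds or near-optimal policies with little re-scoring. Theorems 1 and 2 exclude both for branching bandits.

For finite-horizon bandits without branching, Gupta et al. [10] and Ma [14] gave constant-factor approximations. Fu et al. [7] gave an approximation scheme for a class of stochastic dynamic programs with a bounded shared state. Hardness is known for restless arms [16], for active search with correlated labels [12], and for Pandora's box under precedence constraints more general than trees [4]. Those results use dependence or dynamics that our model forbids. We know of no earlier constant additive inapproximability result for the average reward of finite-horizon branching bandits, and of no earlier classification of profiles by approximability.

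## 5. Conclusion

Geometric profiles are exactly those for which scoring each URL once is always optimal. Unless $\mathrm P=\mathrm{NP}$, they are also exactly those that admit an additive approximation scheme. A general guarantee of near-optimal harvest rate for an efficient crawler must therefore assume more than a known model with independent subtrees.

These are worst-case results, and the constants produced by our proofs are very small. It remains open to determine the best achievable additive error, and to decide whether the approximation problem is PSPACE-hard.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 1

Choose an integer $b\ge5$ with $2^8b\,2^{-b}\le\varepsilon^3$. Let $k=\lceil\log_2n\rceil$, and let $\mathbb F_i$ be the field with $2^{b+5i}$ elements.

**Tags.** Below each exit of $\mathcal M$ we attach rounds $k,k-1,\dots,0$, in that order. Round $i$ selects a *key* and produces a *tag* $z_i=(y_i,\sigma_i)$. Here $y_i$ is a bit string and $\sigma_i\in\mathbb F_{i-1}$ is a *mask*. Round $0$ has no mask. To a tag $z=(y,\sigma)$ of round $i\ge1$ we associate the polynomial
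$$H_z(x)=\sigma+\sum_{j=1}^{|y|}y[j]\,x^j\quad\text{over }\mathbb F_{i-1}.$$

In round $k$, the key is $\sigma_k$, and $y_k$ is the label of the original exit. In round $i<k$, the key is $(x_i,\sigma_i)$ with $x_i\in\mathbb F_i$, and $y_i$ is the binary encoding of $(x_i,H_{z_{i+1}}(x_i))$. Distinct tags of one round have distinct polynomials, and $|y_i|\le b\,2^{i+1}$ for all $i$.

**Pages.** Side A *leads* the even rounds and side B leads the odd rounds. On the leading side, round $i$ is a path of $\lceil\varepsilon P/2^{i+2}\rceil$ pages. Its last page draws a uniformly random key and links to a page carrying the resulting tag. We call this draw a *toss*. On the other side, the round is a complete binary tree with one leaf for each key.

The pages carrying tags $z_0$ are the new exits, labeled by their tags. Thus $m=2^{2b}$. A type records only its side, round, current tag, and position in a path or binary tree. This gives the claimed construction time.

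**Part (a).** In each round, follow the path on the leading side and then choose the same key on the other side. The tags remain equal. The paths cost at most $\varepsilon P/2+k+1$ fetches, and all other pages cost $O_\varepsilon(k^2)$.

**Part (b).** The first $P$ fetches in $\mathcal M'$ contain at most $2^{i+2}/\varepsilon$ tosses of round $i$. Consider a toss of round $i\ge1$ that produces the tag $z'$, and a toss of round $i-1$ that draws $x$ below the tag $z$. They *clash* if $z\ne z'$ and $H_z(x)=H_{z'}(x)$.

Fix the ordinal numbers of these tosses within their rounds, and condition on the history just before the later one.

- If $x$ is drawn later, a clash makes it a root of a fixed nonzero polynomial of degree at most $b2^{i+1}$.
- If $z'$ is drawn later, at most one value of its uniform mask causes a clash.

In both cases the probability is at most $b2^{i+1}/|\mathbb F_{i-1}|$. So the probability of any clash in the first $P$ fetches is at most
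$$\sum_{i\ge1}\frac{2^{2i+3}}{\varepsilon^2}\cdot\frac{b\,2^{i+1}}{2^{b+5i-5}}=\frac{2^9b\,2^{-b}}{3\varepsilon^2}\le\varepsilon.$$

Suppose that $X'\le P$ and there is no such clash. Compare the tags above the two matching exits. The tags of round $0$ agree.

If the tags of round $i-1$ agree, then the polynomials of the two tags of round $i$ agree at the common point $x_{i-1}$. One side obtained this point by a toss. The other side led round $i$, so it obtained its tag of that round by a toss. Since these tosses do not clash, the tags of round $i$ agree.

By induction the original labels agree, so $X\le X'$. Hence $\min(X',P)\ge\min(X,P)$ outside an event of probability at most $\varepsilon$. ∎

### A.2 Proof of Lemma 2

We work in $L^2(0,\infty)$. Write $w_s(u)=w(s+u)$ and $N(s)=\|w_s\|_2$. Let $S=\sup\{s:w(s)>0\}$. On $[0,S)$, the function $N$ is positive and strictly decreasing, and the unit vector $e(s)=w_s/N(s)$ depends continuously on $s$.

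**Step 1: $e$ is not constant.** Otherwise, right-continuity gives $w(s+u)=w(u)N(s)/N(0)$ for all $s<S$ and $u\ge0$. If $S$ were finite, $s=u=2S/3$ would contradict this. So $S=\infty$. Taking $u=0$ shows that $w(s)/w(0)=N(s)/N(0)$. This function is therefore continuous and multiplicative, which makes $w$ geometric.

**Step 2: choosing the times.** Call $s$ *moving* if $e$ is non-constant on every interval $[s,s+\omega]$ with $\omega>0$. Suppose $p<q<S$ and $e(p)\ne e(q)$. For each $y$ with $0<y<\|e(q)-e(p)\|$, the last $s\in[p,q]$ satisfying $\|e(s)-e(p)\|=y$ is moving. Thus $(p,q)$ contains uncountably many moving points $s$ with $e(s)\ne e(p)$.

A monotone function has at most countably many discontinuities. We can therefore choose a moving point $s_1>0$ at which $w$ is continuous. Choose $\omega\in(0,s_1)$ such that
$$\bar s:=s_1+2\omega<S,\qquad w(\bar s)\ge(1-\varepsilon)\,w(s_1-\omega).$$
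Since $s_1$ is moving, there is a moving point $s_2\in(s_1,s_1+\omega)$ with $e(s_2)\ne e(s_1)$. Set
$$\alpha=s_2-s_1,\qquad s_0=s_1-\alpha,\qquad\Delta=1-\langle e(s_1),e(s_2)\rangle\in(0,1].$$
The times $s_0$ and $\bar s$ have the required properties.

**Step 3: a uniform Lipschitz bound.** Let $d\in(0,\omega)$ be small. Since $s_2$ is moving and $e$ is continuous, there are $d_1,\dots,d_m\in[0,d]$ such that the vectors $e_a=e(s_2+d_a)$ are distinct. Put $e_0=e(s_1)$, and define the non-increasing functions
$$h_a(s)=\langle e_a,w_s\rangle\le N(s),\qquad M(s)=\sum_{i\ge1}\max_{0\le a\le m}h_a(s+i\alpha).$$

For $s\le\bar s$ we have $e(s)\le F:=w/N(\bar s)$ pointwise. Since $F$ is non-increasing,
$$\sum_{0\le i\le u/\alpha}F(u-i\alpha)\le L:=F(0)+\|F\|_1/\alpha\quad\text{for all }u\ge0.$$
Exchanging sum and integral shows that $M\le L\int w<\infty$. It also shows that, for $s\le s'$,
$$\sum_{i\ge0}\langle F,\,w_{s+i\alpha}-w_{s'+i\alpha}\rangle\le L\int_0^\infty(w_s-w_{s'})\le L(s'-s).$$
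Thus $M$ and all $h_a$ are $L$-Lipschitz. So is $N$ on $[0,\bar s]$, because $N(s)-N(s')\le\langle e(s),w_s-w_{s'}\rangle$. The constant $L$ does not depend on $d$ or on the $d_a$.

**Step 4: the jobs.** Set $\eta=8Ld/N(s_1)$, and take $d$ small enough that $\eta\le1$. Let
$$U=(1+\eta)M,\qquad v=N(s_1)+N(s_2)+U(s_2).$$
For $1\le a\le m$, define $\beta_a$ by
$$\beta_a\,h_0(s_1+d_a)+N(s_2+d_a)+U(s_2+d_a)=v.\tag{1}$$
Since $h_0(s_1)=N(s_1)$, Step 3 gives $0\le(\beta_a-1)h_0(s_1+d_a)\le4Ld$ and $h_0(s_1+d_a)\ge N(s_1)/2$. Hence $1\le\beta_a\le1+\eta$. The jobs are as follows.

| Job | Length | Prize |
|---|---|---|
| $A_a$, $1\le a\le m$ | $\alpha+d_a$ | $\beta_ae_0$ |
| $B_a$, $1\le a\le m$ | $\alpha$ | $e_a$ |
| $C_a$, $0\le a\le m$ | $\alpha$ | $(1+\eta)e_a$ |

Run $A_a$, then $B_a$, and then the best $C$-job in each subsequent slot. The payoff is the left side of (1). This proves (a).

**Step 5: all other schedules.** Every job has length at least $\alpha$ and pays at most $(1+\eta)\max_ah_a$ at its completion time. The jobs after the second therefore pay a total of at most
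$$U(s_0+\ell_{j_1}+\ell_{j_2})\le U(s_2).$$
Take $d$ small enough that $\langle e_a,e(s_1)\rangle\le1-\Delta/2$ for all $a\ge1$. If a schedule does not begin with an $A$-job and then a $B$-job, there are three cases.

- It has fewer than two jobs. Then it pays at most $(1+\eta)N(s_1)$.
- It begins with a $B$-job. Then its first two jobs pay at most $(1-\Delta/2)N(s_1)+(1+\eta)N(s_2)$.
- It begins with two $A$-jobs. Then they pay at most $(1+\eta)\big(N(s_1)+(1-\Delta)N(s_2)\big)$.

In each case the total payoff is at most $v-\Delta N(s_2)/2+2\eta N(s_1)$. Fix $d$ small enough that this is at most $v-\Delta N(s_2)/4$.

Finally, suppose the schedule begins with $A_a,B_b$. Then $\tau_2\ge s_2+d_a$. By (1), the payoff is at most
$$v-\big[N(s_2+d_a)-h_b(\tau_2)\big].$$
The bracket is nonnegative. If $b\ne a$, it is at least $N(s_2+d_a)(1-\langle e_a,e_b\rangle)>0$. If $\tau_2>\bar s$, it is at least $N(s_2+d_a)-N(\bar s)>0$. Let $g$ be the minimum of these finitely many positive numbers and $\Delta N(s_2)/4$. ∎

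### A.3 Proof of Lemma 3

**Constants.** Take the jobs of Lemma 2. Rescale all prizes, together with $v$ and $g$, so that every prize is at most $1/2$. We choose:

- an integer $n_0$ and a number $\xi\in(0,1)$;
- rational numbers $s_0'\ge s_0$ and $\ell_j'\ge\ell_j$;
- non-increasing step functions $0\le f_j'\le f_j$ of bounded support, with finitely many rational breakpoints and values.

We require each of the $m$ schedules in Lemma 2(a) to satisfy
$$(1-\xi)^{n_0}\sum_{i\le n_0}\int_0^\infty f'_{j_i}(u+\xi)\,w(\tau_i'+\xi+u)\,du\ \ge\ v-\varepsilon g/2,\tag{2}$$
where $\tau_i'=s_0'+\ell'_{j_1}+\dots+\ell'_{j_i}$. To achieve this, first take $n_0$ large. Then take the approximations close and $\xi$ small, using continuity of translation in $L^1$.

Choose a rational $\zeta\in(0,\xi]$ so small that $T_0:=\lceil w(\bar s)/(2\zeta g)\rceil\ge2/\xi$. Put
$$\kappa=\frac{w(s_0)}{2T_0},\qquad V_0=\frac12\int w+\zeta v.$$
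Then
$$(1-\varepsilon)\kappa\le\frac{w(\bar s)}{2T_0}\le\zeta g\le2\kappa.\tag{3}$$
The construction below uses only finitely many rational constants, which depend only on $w$, $\varepsilon$ and $m$.

**The web.** The seed begins a path of $\lceil s_0'T\rceil$ pages that leads to the matching problem. An exit with label $a$ links to a copy of $A_a$ or $B_a$, according to its side. A copy of job $j$ is a path of $\lceil\ell_j'T\rceil$ pages.

With probability $\zeta$, the last page of job $j$ links to an infinite *prize path*. The $u$-th page of this path has relevance probability $1/2+f_j'(u/T)$. Once $f_j'$ vanishes, one self-linking type represents the rest of the path.

The last page of every $B$-job or $C$-job also links to a binary tree leading to copies of $C_0,\dots,C_m$. Pages of the matching problem have relevance probability $0$. All remaining pages have relevance probability $1/2$. The out-degree is at most two, and only $O(T)$ types have been added.

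The value of a crawler is at most
$$\tfrac12\textstyle\int w-\mathbb E[\text{loss}]+\mathbb E[\text{excess}],$$
with equality if the frontier never empties. The *loss* is half the total weight of the steps spent in the matching problem. The *excess* is the weighted relevance above $1/2$ collected on prize paths.

**Part (b).** List the completed jobs in order of completion, assigning time $t/T$ to a job completed at step $t$. This list is a schedule from $s_0$.

If job $j$ reveals a prize path at step $t$, the $u$-th page of that path cannot be fetched before step $t+u$. The path therefore contributes excess at most $\varphi_j(t/T)$. Each completion reveals a prize path with probability $\zeta$, independently of the past. So the expected excess is at most $\zeta$ times the expected payoff of the schedule.

If the schedule begins with $A_a,B_a$ and has $\tau_2\le\bar s$, then a match occurred by time $\bar s$. In this case the loss is at least $Xw(\bar s)/(2T)$. Otherwise the payoff is at most $v-g$. In both cases, (3) gives
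$$\zeta\cdot\text{payoff}-\text{loss}\le\zeta v-(1-\varepsilon)\kappa\,\frac{\min(X,P)}P.$$
Taking expectations proves (b).

**Part (a).** Follow the seed path and run the given search until it finds a match, say with label $a$. Then follow the corresponding schedule of Lemma 2(a). If a prize path appears, follow it forever. The frontier never empties.

The search starts no earlier than time $s_0$, so its expected loss is at most $w(s_0)\mathbb EX/(2T)=\kappa\,\mathbb EX/P$.

For $i\le n_0$, the $i$-th job, if reached, ends by time $\tau_i'+1/T_0+O(1/T)$. Take $P_1$ large enough that this is at most $\tau_i'+\xi$ and that $1/T\le\xi$. The first prize appears at this job with probability $\zeta(1-\zeta)^{i-1}\ge\zeta(1-\xi)^{n_0}$. By (2) and (3), the expected excess is at least $\zeta(v-\varepsilon g/2)\ge\zeta v-\varepsilon\kappa$. ∎

### A.4 Proof of Proposition 1

Add an irrelevant, self-linking dummy URL to the initial frontier. This only allows idling, which does not increase $J^*$. Let $c_k$ be the probability that type $k$ is irrelevant, and let
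$$x_k=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P(\text{type }k\text{ is fetched at step }t).$$
Then $J=(1-\sum_kc_kx_k)\int w$.

For a set $S$ of types, consider a page of type $k$ together with all descendants reachable from it through pages with types in $S$ only. Let $Z$ be the number of these pages, and set
$$\psi_k(S)=\mathbb E\gamma^Z,\qquad a_k(S)=\frac{1-\psi_k(S)}{1-\gamma}\ge1.$$
Let $\Pi_t(S)$ be the product of $\psi_k(S)$ over the frontier URLs, before step $t$, whose type $k$ lies in $S$.

Fetching a type in $S$ preserves $\gamma^{t-1}\Pi_t(S)$ in expectation. Fetching a type $k\notin S$ multiplies it by $\psi_k(S)$ in expectation. Summing the expected decrements and using $\Pi_t\le1$ gives
$$\sum_{k\notin S}a_k(S)\,x_k\ge\Pi_1(S).\tag{4}$$
Equality holds for any crawler that gives priority to $S$.

Start with $S_0=\emptyset$ and residual costs $c_k$. At stage $j$, subtract $y_ja_k(S_j)$ from the residual of every $k\notin S_j$, choosing the largest $y_j$ that keeps all residuals nonnegative. Add one such type with zero residual to form $S_{j+1}$. At the end,
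$$c_k=\sum_{j:\,k\notin S_j}y_ja_k(S_j),\qquad y_j\ge0,\qquad\sum_jy_j\le1.$$
The order in which the types were added makes (4) tight for every $S_j$. It therefore minimizes $\sum_kc_kx_k$, with minimum $\sum_jy_j\Pi_1(S_j)$. Removing the dummy cannot lower its value, because the dummy, once selected, would be selected forever.

For computation, replace $A$ and $\theta$ by close rationals. This changes every value by at most the $L^1$ distance between the two profiles. Iterate
$$\psi_k\leftarrow\gamma\,\mathbb E\prod_{\text{children of type }i\in S}\psi_i,$$
starting from $\psi=1$. After $h$ iterations the error is at most $\gamma^h$. The map is 2-Lipschitz in the maximum norm. Hence $h=O(T\log(T/\varepsilon))$ iterations with $O(h)$-bit arithmetic give every required $a_k(S)$ within a factor $1\pm\varepsilon$.

Run the procedure with these approximations. The resulting order is exactly optimal for the costs $\sum_{j:\,k\notin S_j}y_ja_k(S_j)$, which differ from the $c_k$ by $O(\varepsilon)$. Both the order and the computed value therefore have error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎
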